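# Logistic Bandits Are Equivalent to Linear Bandits outside $\widetilde O(\kappa d)$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual logistic bandits with $K$ arms, dimension $d$ and horizon $T$. Guarantees for this model are usually obtained by reworking the analysis of one linear bandit algorithm, at a polynomial cost in $d$ or in the inverse variance $\kappa$. We show that the two models simulate each other online. Our algorithm, RelayLog, answers each action of an arbitrary adaptive policy with a real number in the same round. The entire interaction is within total variation distance $\delta$ of a Gaussian linear bandit. The only exceptions are $\widetilde O(\kappa d)$ pilot rounds, which are determined by the contexts. For oblivious contexts, the simulated observations retain any fixed fraction below one of the Fisher information, and a reverse algorithm simulates logistic rewards with the same efficiency. Neither the efficiency nor, up to logarithms, the number of pilot rounds of RelayLog can be improved. The key idea is a chain of hidden estimators with randomized one-step corrections, through which binary and Gaussian observations travel in opposite directions. No context diversity is needed. As one consequence, the $\widetilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$ regret bound of Bae and Lee improves to $\widetilde O(\sqrt{d\nu_T}+\kappa d)$, where $\nu_T\le T/4$ is the total variance of the optimal arms.

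## 1 Introduction

Logistic bandits are the standard model for sequential decisions with binary outcomes, and their theory has followed that of linear bandits one algorithm at a time. Optimism was adapted by Filippi et al. (2010) and Faury et al. (2020), the independent buckets of Auer (2002) by Li et al. (2017), and elimination by experimental design by Mason et al. (2022). Each adaptation needs its own treatment of the nonlinear link.

Each also pays for that treatment. Bae and Lee (2026) obtained the first $\sqrt{dT}$ rate without context diversity, by correcting a pilot estimator with one Newton step. Their bound has a factor $\kappa$ in its leading term and an additive $\kappa^{2.5}d^{2.5}$, and they ask for improvements to both. Mason et al. (2022) raise the underlying question: are logistic bandits fundamentally harder than linear bandits in high dimension?

We answer this question by comparing the feedback models themselves. Our contributions are the following.

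- **An online equivalence.** Outside $\widetilde O(\kappa d)$ rounds, a logistic bandit simulates a Gaussian linear bandit, and conversely (Theorem 5). The simulation has no delay, never needs to repeat an arm, and is valid for every adaptive policy. It transfers any property of the interaction, including regret, stopping times and coverage of confidence sets.
- **Sharpness.** The precision of the Gaussian observations can be matched to the Fisher information within a factor $e^{\pm2\epsilon}$, for any $\epsilon\in(0,1]$ (Proposition 6). Fisher information is the exact limit, and $\Omega(\kappa d)$ pilot rounds are necessary (Proposition 7).
- **Regret bounds by reduction.** Minimax regret transfers in both directions (Corollary 8). Known linear bandit algorithms then give the rates in Table 1 (Corollaries 9 and 10).
- **The technique.** We control the whole distribution of the hidden estimators through a weighted sum of relative entropies. Its change in one round reduces to a one-dimensional inequality, so the order and geometry of the contexts play no role.

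**Table 1.** Comparison with earlier bounds. Here $\sigma_0^2\le1/d$ is the diversity parameter.

| Algorithm | Contexts | Regret $\widetilde O(\cdot)$ |
|---|---|---|
| Logistic-UCB-2 (Faury et al., 2020) | arbitrary | $d\sqrt T+\kappa d^2$ |
| SupLogistic (Jun et al., 2021) | i.i.d. and diverse | $\sqrt{dT}+d\sigma_0^{-8}+\kappa^2d\sigma_0^{-4}$ |
| HOMER (Mason et al., 2022) | fixed | $\sqrt{d\nu_T}+\kappa d^2$ |
| SupSplitLog (Bae and Lee, 2026) | oblivious | $\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5}$ |
| RelayLog, Corollary 10 | oblivious | $\sqrt{d\nu_T}+\kappa d$ |
| RelayLog, Corollary 9 | action-dependent, $K\le d$ | $K^{1/4}\sqrt{\kappa dT}+\kappa d$ |

## 2 Related Work

The closest work is Bae and Lee (2026). We take from it the use of leverage to select pilot samples and the idea of correcting an estimator with independent data. Their correction is applied once, and its remainder is bounded. Ours is randomized so that it preserves a Gaussian law, and it is applied at logarithmically many levels. Earlier $\sqrt{dT}$ bounds for logistic bandits need diverse contexts (Li et al., 2017; Jun et al., 2021) or a fixed arm set (Mason et al., 2022).

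For finite-armed linear bandits, nearly minimax rates are known for oblivious contexts (Auer, 2002; Li et al., 2019) and for adaptive contexts (Jin, 2026). We use these results as inputs.

Our notion of simulation is that of Blackwell (1953) and Le Cam (1964). Grama and Nussbaum (1998) prove asymptotic equivalence between nonparametric generalized linear models and Gaussian models, for a regular fixed design and smoothness above $1/2$. Results of that kind transform a completed sample. A bandit reduction must answer each action before it learns the next one, and we know of no earlier reduction of this kind between logistic and linear bandits. Appendix A credits the individual tools.

## 3 Problem Setting

In round $t\in[T]$, with $T\ge2$, the agent sees features $\mathcal X_t=\{x_{t,a}\}_{a\in[K]}\subset\mathbb R^d$ and plays an arm $a_t$. Write $u_{t,a}=x_{t,a}^\top\theta^*$ for the logit and $\mu(u)=1/(1+e^{-u})$. The reward is $r_t\sim\mathrm{Bern}(\mu(u_{t,a_t}))$. With $u_t^*=\max_au_{t,a}$, define
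$$R_T=\sum_{t=1}^T\big[\mu(u_t^*)-\mu(u_{t,a_t})\big],\qquad \nu_T=\sum_{t=1}^T\dot\mu(u_t^*).$$
We often use $\dot\mu\le1/4$ and $|(\log\dot\mu)'|\le1$. We take all features to be nonzero, since feedback for the zero vector can be sampled directly.

**Assumption 1.** All features satisfy $\|x_{t,a}\|_2\le1$, and $\|\theta^*\|_2\le B$ for a known $B>0$.

**Assumption 2.** All logits lie in $[-b,b]$ for a known $b$. We set $\kappa=1/\dot\mu(b)$, so that $\kappa\ge\max\{4,e^b\}$.

**Assumption 3.** The set $\mathcal X_t$ is a function of $a_1,\dots,a_{t-1}$ and of a random seed. The seed is independent of the reward noise and of the agent's randomness.

**Remark 4.** One can always take $b=B$. We call contexts *oblivious* if they do not depend on past actions, which is the setting of Bae and Lee (2026). In that case we condition on the context sequence.

**Gaussian bandits.** Fix $\epsilon\in(0,1]$. For a closed interval $I\subseteq[-b,b]$, let
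$$w^-(I)=e^{-\epsilon}\min_{u\in I}\dot\mu(u),\qquad w^+(I)=e^{\epsilon}\max_{u\in I}\dot\mu(u).$$
A *policy* chooses an arm $a_t$ and declares an interval $I_t$ that it believes contains $u_{t,a_t}$. In the Gaussian bandit $\mathsf G^\pm$ it then observes
$$\tilde r_t\sim\mathcal N\big(u_{t,a_t},\,1/w^\pm(I_t)\big).$$
Declaring $[-b,b]$ is always valid. With that choice, $\mathsf G^-$ and $\mathsf G^+$ are ordinary linear bandits with noise variances $e^\epsilon\kappa$ and $4e^{-\epsilon}$. Short intervals bring both variances close to $1/\dot\mu(u_{t,a_t})$.

## 4 Challenges in Reducing Logistic Bandits to Linear Bandits

One reward cannot be converted into one Gaussian observation. Any randomized function of $r_t$ has law $\mu(u)P_1+(1-\mu(u))P_0$, and these laws span a space of dimension at most two. Gaussians with three different means are linearly independent. A converter must therefore keep a state that is hidden from the policy.

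A pilot estimate $\bar u$ suggests the one-step response $\bar u+(r_t-\mu(\bar u))/\dot\mu(\bar u)$. Its bias is of order $(\bar u-u)^2$. These biases need not cancel across samples, and controlling them is the source of the $d^{2.5}$ term of Bae and Lee (2026). A total variation guarantee asks for much more than small bias, since it concerns the joint law of all outputs.

Finally, the policy chooses actions from earlier outputs. If those outputs reveal the error of the hidden state, the policy can choose features aligned with that error. So the hidden error must remain nearly independent of everything revealed, although the same state is reused in every round.

## 5 Main Idea and Algorithm Design

Fix $\delta\in(0,1)$ and $\lambda>0$, and set
$$\gamma=\frac\epsilon3,\qquad \zeta=\frac{\epsilon^2\delta^2}{100\kappa T},\qquad L=\log\frac1\zeta,\qquad S=\Big\lceil \frac L\gamma\Big\rceil,\qquad \tau=\frac{\gamma^2}{8L}.\tag{1}$$
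The algorithm has $S$ *levels*. Level $s$ holds a matrix $V_s$ and a hidden vector $\theta^{(s)}$, whose intended law is $\mathcal N(\theta^*,V_s^{-1})$. For a feature $x$ with logit $u$, write
$$g_s=x^\top\theta^{(s)},\qquad h_s=x^\top V_s^{-1}x.$$
Under the intended law, $g_s\sim\mathcal N(u,h_s)$. We use two operations on a level.

**Binary exchange.** Let $g\sim\mathcal N(u,h)$ and $y\sim\mathrm{Bern}(\mu(u))$ be independent, and put $v=g+h(y-\frac12)$. The joint density of $(v,y)$ is proportional to
$$\exp\Big(-\frac{(v-u)^2}{2h}+\big(y-\tfrac12\big)v\Big).\tag{2}$$
Hence $y\mid v\sim\mathrm{Bern}(\mu(v))$ for every $u$. We can therefore resample the pair given $v$ without knowing $u$. Given an interval $I$, the *exchange* $(g,y)\mapsto(g',y')$ is defined as follows.

- If $\operatorname{dist}(v,I)\le\gamma$, draw $y'\sim\mathrm{Bern}(\mu(v))$ and set $g'=g+h(y-y')$.
- Otherwise, let $\hat u$ be the point of $I$ nearest to $v$, and draw $g'\sim\mathcal N(\hat u,h)$ and $y'\sim\mathrm{Bern}(\mu(\hat u))$ independently.

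To *exchange $y$ with level $s$*, apply this map with $(g,h)=(g_s,h_s)$ and add $(g'-g_s)V_s^{-1}x/h_s$ to $\theta^{(s)}$. In the first case the update is $V_s^{-1}x(y-y')$. This is a one-step correction in which a sampled label replaces the predicted mean. The second case resets a level that has drifted away.

**Gaussian replacement.** Let $w<1/h_s$, and obtain $z$ by adding $\mathcal N(0,1/w-h_s)$ noise to $g_s$. Under the intended law,
$$z\sim\mathcal N(u,1/w)\quad\text{is independent of}\quad\theta^{(s)}-wV_s^{-1}xz,\tag{3}$$
because the two are jointly Gaussian with zero covariance. Let $z'$ be an independent $\mathcal N(u,1/w)$ variable. Then $\theta^{(s)}+wV_s^{-1}x(z'-z)$ has the intended law and is independent of $z$. A level can thus give away one Gaussian observation if it receives another.

**The relay.** Level 1 gives an observation to the policy, level 2 gives one to level 1, and so on. Level $S$ receives pure noise, which introduces an error. The true reward travels in the opposite direction, from level 1 to level $S$, and carries errors back. When $w<\dot\mu(u)$, the second effect is the stronger one, and the error that reaches the policy is exponentially small in $S$.

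If some arm has high leverage at a level $j$, the levels above $j$ supply an observation to level $j$ instead of to the policy.

**Algorithm 1: RelayLog**

*Input:* a policy $\pi$ and the parameters in (1).
*Initialize:* $V_s=\lambda\mathbf I$ and independent $\theta^{(s)}\sim\mathcal N(0,\lambda^{-1}\mathbf I)$ for $s\in[S]$.

For $t=1,\dots,T$:

1. Let $j$ be the largest $s$ with $\max_a x_{t,a}^\top V_s^{-1}x_{t,a}>\tau$, or $j=0$ if there is none.
2. If $j\ge1$ (*pilot round*), let $a_t$ be the first maximizer at level $j$, and let $I=[-b,b]$. If $j=0$ (*regular round*), obtain $(a_t,I)$ from $\pi$.
3. Play $a_t$. Set $x=x_{t,a_t}$, $w=w^-(I)$ and $y_j=r_t$.
4. For $s=j+1,\dots,S$ in order, exchange $y_{s-1}$ with level $s$ and call the new label $y_s$.
5. Independently draw $z_s\sim\mathcal N(x^\top\theta^{(s)},1/w-h_s)$ for $j<s\le S$, and $z_{S+1}\sim\mathcal N(0,1/w)$.
6. For $j<s\le S$, add $wV_s^{-1}x(z_{s+1}-z_s)$ to $\theta^{(s)}$.
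7. If $j=0$, return $z_1$ to $\pi$. Otherwise set $\theta^{(j)}\leftarrow(V_j+wxx^\top)^{-1}(V_j\theta^{(j)}+wxz_{j+1})$, and then $V_j\leftarrow V_j+wxx^\top$.

A round takes $O(SKd^2)$ time, and no past observations are stored. Algorithm 2, in Appendix B, swaps the roles of the two kinds of observation. It receives feedback from $\mathsf G^+$ and returns binary rewards.

The *transcript* consists of the seeds of $\pi$ and of the contexts, together with all contexts, actions, declared intervals and values returned to $\pi$. Let $\mathbb P$ be its law. Let $\mathbb Q$ be its law when the pilot rule is unchanged but $\pi$ receives genuine feedback in regular rounds. Genuine feedback comes from $\mathsf G^-$ for Algorithm 1 and from the logistic bandit for Algorithm 2.

Let $\mathcal M$ be the event that some declared interval misses its logit. Let $\tilde d$ be any deterministic upper bound, over all action sequences, on
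$$\log\det\Big(\mathbf I+\lambda^{-1}\sum_{t}x_{t,a_t}x_{t,a_t}^\top\Big).$$
One can always take $\tilde d=d\log(1+T/(\lambda d))$.

**Theorem 5 (Online equivalence).** Under Assumptions 1–3, the following hold for both algorithms and every policy $\pi$.

(a) The pilot rounds and their arms are functions of the contexts alone. Their number is at most
$$n_P=2e\kappa S\tilde d/\tau=O\big(\kappa\tilde dL^2/\epsilon^3\big).$$

(b) $\mathrm{TV}(\mathbb P,\mathbb Q)\le\delta+\mathbb Q(\mathcal M)+\frac12B\sqrt{S\lambda}$.

(c) Every transcript event $\mathcal E$ satisfies $\mathbb P(\mathcal E)^2\le e^{S\lambda B^2}\big(\mathbb Q(\mathcal E\cup\mathcal M)+\delta\big)$.

With $\lambda=\delta^2/(SB^2)$ and valid intervals, the distance in (b) is at most $2\delta$. The next result provides short intervals. Put $\alpha=1+\sqrt{2\log(2KT^2/\delta)}$.

**Proposition 6 (Matching the Fisher information).** Suppose the contexts are oblivious and $\lambda B^2\le1$. In either Gaussian bandit, one can set aside at most $n_0=8e\kappa\alpha^2\tilde d/\epsilon^2$ rounds, chosen online from the contexts alone, with the following property. In every other round, the earlier set-aside observations give each arm an interval $I_{t,a}$. With probability at least $1-\delta$, all these intervals are valid and
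$$e^{-2\epsilon}\dot\mu(u_{t,a})\le w^-(I_{t,a})\le w^+(I_{t,a})\le e^{2\epsilon}\dot\mu(u_{t,a}).$$

For Algorithm 1, this rule is run inside $\pi$. For Algorithm 2, it is run on the raw Gaussian feedback, and its data count as part of the seed of $\pi$. The logistic bandit therefore lies between two Gaussian linear bandits whose known precisions are within $e^{\pm2\epsilon}$ of the Fisher information.

**Proposition 7 (Optimality).** Let $K=1$.

(a) Let $d=1$ and $x_{t,1}=1$, and let $I$ be a nondegenerate interval. Suppose $T$ rewards can be mapped to $T-o(T)$ independent $\mathcal N(u,1/w)$ variables, with total variation error $o(1)$ uniformly over $u\in I$. Then $w\le\min_I\dot\mu$. A map in the opposite direction requires $w\ge\max_I\dot\mu$.

(b) Let $\kappa\ge1000$, $B\ge b$ and $T=d\lfloor\kappa/1000\rfloor$. There is a context sequence with the following property. Suppose a procedure skips a set of rounds determined by the contexts, and simulates $\mathsf G^-$ with $I=[-b,b]$ on the others, with error at most $1/2000$ for every admissible $\theta^*$. Then it skips at least $\kappa d/4000$ rounds.

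We now state the consequences for regret. Let $\mathcal C$ be a class of instances satisfying Assumptions 1 and 2, each consisting of a parameter and a fixed sequence of at most $T$ arm sets. Suppose $\mathcal C$ is closed under deleting rounds, and all its logits lie in a known interval $I\subseteq[-b,b]$. Write $\mathfrak R_{\log}(\mathcal C)$ and $\mathfrak R_w(\mathcal C)$ for the minimax value of $\mathbb ER_T$ under logistic feedback and under $\mathcal N(u,1/w)$ feedback.

**Corollary 8.** With $n_P$ evaluated at $\delta=1/T$ and $\lambda=\delta^2/(SB^2)$,
$$\mathfrak R_{w^+(I)}(\mathcal C)-n_P-2\ \le\ \mathfrak R_{\log}(\mathcal C)\ \le\ \mathfrak R_{w^-(I)}(\mathcal C)+n_P+2.$$

This includes classes defined by sparsity, low rank, gaps or a fixed arm set.

**Corollary 9.** Suppose $K\ge2$ and $B^2\le\kappa$; the latter holds when $b=B$. There are logistic bandit algorithms with $\mathbb ER_T=O\big(\sqrt\kappa\,\mathcal R+\kappa d\log^3(\kappa T)\big)$, where

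(a) $\mathcal R=\sqrt{dT\log T\log K}\cdot\mathrm{poly}(\log\log(KT))$ for oblivious contexts;

(b) $\mathcal R=[K\log(2KT+1)]^{1/4}\sqrt{dT\log(1+T/d)}$ under Assumption 3, if $K\le d\le T$.

**Corollary 10.** Suppose the contexts are oblivious, and take $\epsilon=1$ and $\lambda=1/(SB^2)$. There is a polynomial-time policy for which Algorithm 1 satisfies, with probability at least $1-3\sqrt\delta$,
$$R_T=O\Big(\sqrt{\tilde d\,\nu_T\log T\,\log(KT/\delta)}+\kappa\tilde d\,(L^2+\log K)\Big).$$

**Remark 11 (Data-dependent form).** Theorem 5 and Corollary 10 involve the dimension only through $\tilde d$. They remain informative when the features lie near a low-dimensional subspace of a very large space.

## 6 Analysis

We analyze Algorithm 1 here and Algorithm 2 in Appendix B. Put $\rho=e^{-\gamma}$.

Each variable in a round has a *reference law*. This is $\mathcal N(\theta^*,V_s^{-1})$ for level $s$, $\mathcal N(u,h_s)$ for $g_s$, $\mathrm{Bern}(\mu(u))$ for a label, and $\mathcal N(u,1/w)$ for a Gaussian observation. The reference law of a tuple is the product of these.

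We write $D(X)$ for the relative entropy of the law of $X$ with respect to its reference. We write $D(X\mid Y)$ for the expectation of the same quantity for the conditional law of $X$ given $Y$. The standard properties we use are listed in Lemma 15.

### 6.1 One Level

**Lemma 12.** Let $u\in I\subseteq[-b,b]$ and $0<h\le\tau$. Let $(g,y)$ have any joint law, and let $(g',y')$ be its exchange. Obtain $z$ by adding independent $\mathcal N(0,1/w-h)$ noise to $g'$, where $w=w^-(I)$. Then

(i) $D(g',y')\le D(g,y)+7\zeta$;

(ii) $D(g')+\rho^{-1}D(z)\le D(g,y)+7\zeta$;

(iii) $D(y')\le\rho^2w^+(I)\,h\,D(g,y)+7\zeta$.

The proof is in Appendix C.2. Part (ii) is the central inequality. It says that the entropy removed from a level exceeds, by the factor $\rho^{-1}$, the entropy that the level passes toward the policy.

### 6.2 One Round

Condition on the seeds and on the transcript before round $t$. This fixes $j$, $x$, $I$, $w$ and all the matrices. Write $\theta^{(1:s)}$ for the first $s$ levels before the round. Let $O_s$ consist of the returned value, if there is one, and the first $s$ levels after the round. An empty tuple has entropy zero.

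**Lemma 13.** If $u\in I$ and $D(\theta^{(1:S)})<\infty$, then
$$\sum_{s=0}^S\rho^sD(O_s)\le\sum_{s=0}^S\rho^sD(\theta^{(1:s)})+\frac{\delta^2}T.$$

*Proof.* A bar denotes a value after step 4. Define
$$c_s=D\big(z_s\mid\bar\theta^{(1:s-1)}\big),\qquad j<s\le S+1.$$
Since $w\le\dot\mu(u)=1/(2+2\cosh u)$, we have $c_{S+1}=wu^2/2\le1/2\le\kappa$.

Let $\theta^{(s)}_\perp=\theta^{(s)}-g_sV_s^{-1}x/h_s$. Under the reference law it is independent of $g_s$, and an exchange leaves it unchanged. So the chain rule lets us apply Lemma 12 to one level, conditionally on $\theta_\perp^{(s)}$ and on other levels.

*The binary pass.* Fix $s>j$. The reward $y_j$ has its reference law and is independent of the levels. Hence $D(\theta^{(1:s)},y_j)=D(\theta^{(1:s)})$. Applying Lemma 12(i) at levels $j+1,\dots,s-1$ gives
$$D\big(\bar\theta^{(1:s-1)},y_{s-1},\theta^{(s)}\big)\le D(\theta^{(1:s)})+7(s-1)\zeta.$$
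Now apply Lemma 12(ii) at level $s$, conditionally on $(\bar\theta^{(1:s-1)},\theta_\perp^{(s)})$. By convexity, $D(z_s\mid\bar\theta^{(1:s-1)},\theta_\perp^{(s)})\ge c_s$. Therefore
$$D(\bar\theta^{(1:s)})+\rho^{-1}c_s\le D(\theta^{(1:s)})+7s\zeta.\tag{4}$$
In particular, every $c_s$ is finite.

*The Gaussian pass.* For $s\ge j$, steps 5–7 produce $O_s$ from $(\bar\theta^{(1:s)},z_{s+1})$ using fresh noise. We check that this map sends the reference law to the reference law.

Give the input its reference law. By (3), the variables $z_{j+1},\dots,z_{s+1}$ and the residuals $\bar\theta^{(k)}-wV_k^{-1}xz_k$, for $j<k\le s$, are mutually independent. They are also independent of the levels up to $j$. The new level $k$ combines its own residual with $z_{k+1}$, so it has its reference law. The remaining variable $z_{j+1}$ is either returned or merged into level $j$. In the latter case that level has law $\mathcal N(\theta^*,(V_j+wxx^\top)^{-1})$, as required. The components of $O_s$ use disjoint variables, so they are independent.

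Data processing and the chain rule now give
$$D(O_s)\le D(\bar\theta^{(1:s)})+c_{s+1}.$$

*Summation.* Combining this with (4),
$$D(O_s)-D(\theta^{(1:s)})\le\begin{cases}0,&s<j,\\ c_{j+1},&s=j,\\ c_{s+1}-\rho^{-1}c_s+21s\zeta,&s>j.\end{cases}\tag{5}$$
We have enlarged $7$ to $21$ so that (5) also covers Algorithm 2. Multiply by $\rho^s$ and sum. The terms $c_{j+1},\dots,c_S$ cancel. Also $\rho^S\le\zeta$ and $\sum_ss\rho^s\le\rho/(1-\rho)^2\le\gamma^{-2}$. The total is therefore at most
$$\kappa\zeta+21\zeta/\gamma^2\le49\kappa\zeta/\epsilon^2\le\delta^2/T.\qquad\square$$

### 6.3 Proof of Theorem 5

*Part (a).* The matrices change only in pilot rounds. Those rounds use the fixed precision $w_0=w^\pm([-b,b])$, which lies in $[1/(e\kappa),1]$. By induction, the matrices and the pilot decisions depend only on the contexts.

A pilot round at level $j$ increases $\log\det V_j$ by at least $\log(1+w_0\tau)\ge w_0\tau/2$. The total increase is at most $\tilde d$. So each level has at most $2e\kappa\tilde d/\tau$ pilot rounds.

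*Parts (b) and (c).* First suppose the levels start as independent $\mathcal N(\theta^*,\lambda^{-1}\mathbf I)$ vectors, and call the resulting law $\mathbb P^\circ$. Freeze the process as soon as an invalid interval is declared. Let $\mathcal H_t$ be this stopped transcript after round $t$, and define
$$\Phi_t=\sum_{s=0}^S\rho^s\Big[\mathrm{KL}\big(\mathbb P^\circ_{\mathcal H_t}\,\|\,\mathbb Q_{\mathcal H_t}\big)+D\big(\theta_t^{(1:s)}\mid\mathcal H_t\big)\Big],$$
where $\theta_t^{(1:s)}$ denotes the levels after round $t$. Then $\Phi_0=0$.

By the chain rule, the bracket equals
$$\mathrm{KL}\big(\mathbb P^\circ_{\mathcal H_{t-1}}\|\mathbb Q_{\mathcal H_{t-1}}\big)+D(O_s\mid\mathcal H_{t-1}).$$
Lemma 13, applied conditionally on $\mathcal H_{t-1}$, gives $\Phi_t\le\Phi_{t-1}+\delta^2/T$. Its finiteness hypothesis holds almost surely by induction. Keeping only the term $s=0$, we get
$$\mathrm{KL}\big(\mathbb P^\circ_{\mathcal H_T}\|\mathbb Q_{\mathcal H_T}\big)\le\delta^2.$$
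The event $\mathcal E\cup\mathcal M$ is determined by the stopped transcript. Pinsker's inequality therefore yields
$$\mathbb P^\circ(\mathcal E)\le\mathbb P^\circ(\mathcal E\cup\mathcal M)\le\mathbb Q(\mathcal E\cup\mathcal M)+\delta.\tag{6}$$

The processes $\mathbb P$ and $\mathbb P^\circ$ differ only in their initial laws. The relative entropy between these is at most $S\lambda B^2/2$, so $\mathrm{TV}(\mathbb P,\mathbb P^\circ)\le B\sqrt{S\lambda}/2$. Together with (6), this proves (b). The initial likelihood ratio has second moment at most $e^{S\lambda B^2}$ under $\mathbb P^\circ$. Cauchy–Schwarz and (6) then prove (c). $\square$

### 6.4 Regret Analysis

*Proof of Corollary 8.* Run a Gaussian bandit policy through Algorithm 1, always declaring $I$. By Theorem 5(a), the regular rounds form a fixed subsequence, which is again an instance in $\mathcal C$. Under $\mathbb Q$ the policy faces exactly that Gaussian instance. By Theorem 5(b), passing to $\mathbb P$ changes its expected regret by at most $2\delta T=2$. Each pilot round costs at most one. This proves the upper bound. The same argument with Algorithm 2 proves the lower bound. $\square$

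*Proof of Corollary 9.* Take $\epsilon=1$, $\delta=1/T$, $\lambda=\delta^2/(SB^2)$ and $I=[-b,b]$, so that $w=1/(e\kappa)$. Under $\mathbb Q$, the values $\sqrt w\,\tilde r_t$ form a linear bandit with $\mathcal N(0,1)$ noise. Its features and its parameter $\sqrt w\,\theta^*$ lie in the unit ball.

For that model, expected regret $O(\mathcal R)$ is proved by Li et al. (2019, Theorem 1) in case (a). In case (b) it is proved by Jin (2026, Theorem 3), for arm sets that may depend on the whole past. Deleting the pilot rounds preserves these hypotheses by Theorem 5(a), and the sequence can be padded at the end to length $T$.

Since $\mu$ is $1/4$-Lipschitz, the expected logistic regret in regular rounds is $O(\mathcal R/\sqrt w)$ under $\mathbb Q$. Adding $n_P+2=O(\kappa d\log^3(\kappa T))$ completes the proof. $\square$

Corollary 10 is proved in Appendix C.4.

## 7 Conclusion and Future Work

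Logistic and Gaussian linear bandits simulate each other online, outside $\widetilde O(\kappa d)$ rounds and with an arbitrarily small loss of Fisher information. Within Assumptions 1–3, a guarantee for the Gaussian model can be used for the logistic model without a new analysis of the link function.

Several questions remain. We do not cover contexts that react directly to realized rewards. The binary exchange uses the canonical link through (2), so other links need a further idea. We have not optimized the factor $L^2/\epsilon^3$, and we have not evaluated the algorithm empirically.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- S. Bae, D. Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
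- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- A. A. Barker (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.* 18.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- P. Caputo, F. Münch, J. Salez (2024). Entropy and curvature: beyond the Peres–Tetali conjecture. arXiv:2401.17148.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- I. Grama, M. Nussbaum (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.
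- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- L. Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- J. Leiner, B. Duan, L. Wasserman, A. Ramdas (2025). Data fission: splitting a single data point. *JASA* 120.
- L. Li, Y. Lu, D. Zhou (2017). Provably optimal algorithms for generalized linear contextual bandits. *ICML*.
- Y. Li, Y. Wang, Y. Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*; arXiv:1904.00242.
- M. Lou, G. Bresler, A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv preprint.
- B. Mason, K.-S. Jun, L. Jain (2022). An experimental design approach for regret minimization in logistic bandits. *AAAI*.
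- Y. Polyanskiy, Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.
- D. G. Rasines, G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110.
- A. Sawarni, N. Das, S. Barman, G. Sinha (2024). Generalized linear bandits with limited adaptivity. *NeurIPS*.

## A Additional Related Work

The binary exchange resamples given a sufficient statistic, and is a heat-bath step of the type introduced by Barker (1965). The independence in (3) is the Gaussian splitting used in selective inference (Rasines and Young, 2023; Leiner et al., 2025). Lou et al. (2024) give efficient non-interactive reductions between other statistical models.

Propagating entropy contraction through a network by the chain rule is developed by Polyanskiy and Wu (2017). Lemma 14 adapts the extremizer argument of Caputo, Münch and Salez (2024) to kernels between two different spaces. Warm-up rules related to our pilot rounds appear in Faury et al. (2022) and Sawarni et al. (2024). What is new here is the arrangement of the two opposing passes and the inequalities that make their errors cancel.

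## B The Reverse Algorithm

**Algorithm 2.** Initialize the levels and choose $j$, $a_t$ and $I$ as in Algorithm 1. Set $w=w^+(I)$ and observe $z_0\sim\mathcal N(u,1/w)$.

In a pilot round, merge $z_0$ into level $j$ as in step 7 of Algorithm 1. In a regular round, do the following.

1. For $s=1,\dots,S$, set $v=(g_s+wh_sz_{s-1})/(1+wh_s)$. Draw $z_s\sim\mathcal N\big(v,\,1/(w(1+wh_s))\big)$ and add $wV_s^{-1}x(z_{s-1}-z_s)$ to $\theta^{(s)}$.
2. Draw $y_{S+1}\sim\mathrm{Bern}(1/2)$. For $s=S,\dots,1$, exchange $y_{s+1}$ with level $s$ and call the new label $y_s$.
3. Return $y_1$ to $\pi$.

Section 6.3 applies without change once Lemma 13 is proved for this algorithm.

*Proof of Lemma 13 for Algorithm 2.* In a pilot round, data processing gives $D(O_s)\le D(\theta^{(1:s)})$ for every $s$. Consider a regular round, and let a bar denote a value after step 1.

Write $z_s=v+\xi$, where $\xi$ is the fresh noise. Then $\bar g_s=v-wh_s\xi$. Under the reference law, $v\sim\mathcal N(u,h_s/(1+wh_s))$. It follows that $\bar g_s$ and $z_s$ have variances $h_s$ and $1/w$ and zero covariance. So this step preserves the reference law. For any input law, Lemma 15(e) and data processing give
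$$(1+wh_s)D(\bar g_s)\le D(g_s,z_{s-1}).$$
Put $E_s=D(\bar g_s\mid\bar\theta^{(1:s-1)})$. The argument for (4) now yields
$$D(\bar\theta^{(1:s)})+wh_sE_s\le D(\theta^{(1:s)}).\tag{7}$$

Define $c_s=\rho^{-1}D(y_s\mid\bar\theta^{(1:s-1)})$. Apply Lemma 12(iii) conditionally on $\bar\theta^{(1:s-1)}$. By convexity, $D(y_{s+1}\mid\bar\theta^{(1:s-1)},\bar g_s)\le\rho c_{s+1}$. Hence
$$\rho c_s\le\rho^2wh_s(E_s+\rho c_{s+1})+7\zeta.\tag{8}$$
Applying Lemma 12(i) at levels $s,\dots,1$ gives
$$D(O_s)\le D(\bar\theta^{(1:s)})+\rho c_{s+1}+7s\zeta.\tag{9}$$
Combine (7)–(9) and use $\rho^{-2}\le2$. For $s\ge1$,
$$D(O_s)-D(\theta^{(1:s)})\le\rho(1+wh_s)c_{s+1}-\rho^{-1}c_s+(7s+14)\zeta.$$
Here $\rho(1+wh_s)\le1$, because $wh_s\le\gamma$. Also $D(O_0)=\rho c_1\le c_1$, and $c_{S+1}=\rho^{-1}\log\cosh(u/2)\le b\le\kappa$. Thus (5) holds with $j=0$, and the same summation finishes the proof. $\square$

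## C Deferred Proofs

### C.1 Entropy Contraction on a Lattice

**Lemma 14.** Let $n\ge2$, let $\phi_0,\dots,\phi_n>0$, and let $\bar p\in(0,1)$. On pairs $(G,Y)\in\{0,\dots,n\}\times\{0,1\}$, consider the law
$$q(k,y)\propto\phi_k\,\bar p^{\,y}(1-\bar p)^{1-y}\,\mathbf 1\{1\le k+y\le n\}.$$
Put $W=G+Y$ and $\sigma_i=q(Y=1\mid W=i)$. Suppose $0<\beta_-\le\sigma_{i+1}-\sigma_i\le\beta_+$ for $1\le i<n$. Draw $W$ from any law $p$ on $[n]$, and then draw $(G,Y)$ from $q(\cdot\mid W)$. The resulting marginals satisfy
$$\mathrm{KL}(p_G\|q_G)\le(1-\beta_-)\,\mathrm{KL}(p\|q_W),\qquad \mathrm{KL}(p_Y\|q_Y)\le\beta_+\,\mathrm{KL}(p\|q_W).$$

*Proof.* Let $(X,\eta_0)$ be either $(G,1-\beta_-)$ or $(Y,\beta_+)$. Let $P$ be the kernel from $W$ to $X$. For a function on consecutive integers, let $\mathrm{Lip}$ be its largest absolute increment. We first show that, for all $\psi$ and all positive $f$,
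$$\mathrm{Lip}(P\psi)\le\eta_0\,\mathrm{Lip}(\psi),\qquad \mathrm{Lip}\big(\log\mathbb E_q[f(W)\mid X=\cdot\,]\big)\le\mathrm{Lip}(\log f).\tag{10}$$
For the second bound, it suffices to couple the conditional laws of $W$, given adjacent values of $X$, within distance one.

For $X=G$, the first bound follows from
$$P\psi(i+1)-P\psi(i)=(1-\sigma_{i+1})\big(\psi(i+1)-\psi(i)\big)+\sigma_i\big(\psi(i)-\psi(i-1)\big).$$
Given $G=k$, the variable $W$ is distributed as $k+\mathrm{Bern}(\bar p)$ clipped to $[1,n]$. Using one Bernoulli variable for both values of $k$ gives the coupling.

For $X=Y$, the first bound follows from $P\psi(i)=\psi(0)+\sigma_i(\psi(1)-\psi(0))$. Let $W_y$ have the law of $W$ given $Y=y$. Since $\sigma_i$ increases, $W_1$ stochastically dominates $W_0$. The variables $W_1-1$ and $W_0$ have weights $\phi$ on $\{0,\dots,n-1\}$ and on $\{1,\dots,n\}$ respectively, so $W_0$ dominates $W_1-1$. The quantile coupling therefore satisfies $W_0\le W_1\le W_0+1$. This proves (10).

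Fix $\eta>\eta_0$, and let $p$ maximize the continuous function
$$\Psi(p)=\mathrm{KL}(pP\|q_X)-\eta\,\mathrm{KL}(p\|q_W).$$
We claim that $p$ has full support. Otherwise, choose adjacent $i,i'$ with $p(i)=0<p(i')$, and let $Z$ be the zero set of $pP$. Then $P(i',Z)=0$, so (10) gives $P(i,Z)\le\eta_0$. Mixing $p$ with a mass $t$ at $i$ changes $\Psi$ by
$$(\eta-P(i,Z))\,t\log(1/t)+O(t).$$
This is positive for small $t$, a contradiction.

Put $f=p/q_W>0$. The first-order condition says that $P\log\mathbb E_q[f\mid X]-\eta\log f$ is constant. By (10), $\eta\,\mathrm{Lip}(\log f)\le\eta_0\,\mathrm{Lip}(\log f)$. So $f$ is constant and $\max\Psi=0$. Letting $\eta\downarrow\eta_0$ proves the lemma. $\square$

### C.2 Proof of Lemma 12

Let $p$ be the law of $(g,y)$ and $q$ its reference. We may assume $D(g,y)<\infty$. From (1), we have $\zeta\le1/400$, $L\ge\max\{5,b\}$ and $h\le\gamma/120$.

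Let $J$ be the closed $\gamma$-neighborhood of $I$, and put $m_-=\min_J\dot\mu$ and $m_+=\max_J\dot\mu$. Since $\epsilon=3\gamma$ and $\log\dot\mu$ is 1-Lipschitz,
$$\rho^{-1}(1+\gamma)w\le m_-\le\tfrac14,\qquad m_+\le\rho^2w^+(I).\tag{11}$$
Let $\Gamma\in\{-,0,+\}$ record whether $v$ is below, inside or above $J$. Write $p_0$ and $q_0$ for the conditional laws given $\Gamma=0$. Put $D_0=\mathrm{KL}(p_0\|q_0)$ and $D_\Gamma=\mathrm{KL}(p_\Gamma\|q_\Gamma)$. The chain rule gives
$$D_\Gamma+p(\Gamma=0)\,D_0\le D(g,y).\tag{12}$$
By convexity, it suffices to bound each left-hand side of the lemma given each value of $\Gamma$, and then average.

**Step 1: outside $J$.** Let $\ell_+,\ell_-\le2b$ be the distances from $u$ to the upper and lower endpoints of $I$. Put
$$C_\pm=\ell_\pm^2\Big(\frac1{2h}+\frac18\Big).$$
Given $\Gamma=\pm$, the outputs $g'$ and $y'$ are independent, and
$$D(g')=\frac{\ell_\pm^2}{2h},\qquad D(z)=\frac{w\ell_\pm^2}2,\qquad D(y')\le\frac{m_+\ell_\pm^2}2.$$
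The last bound holds because the Bernoulli relative entropy is a Bregman divergence of $\log(1+e^u)$. So the left-hand sides of (i) and (ii) are at most $C_\pm$, and that of (iii) is at most $hm_+C_\pm$.

Since $|v-g|\le\gamma/2$, we have $q(\Gamma=\pm)\le\exp(-(\ell_\pm+\gamma/2)^2/(2h))$. Therefore
$$q(\Gamma=\pm)\,e^{C_\pm}\le\exp\Big(-\frac{\gamma^2}{8h}-\frac{\ell_\pm\gamma}{2h}+\frac{\ell_\pm^2}8\Big)\le\zeta,$$
where we used $\gamma^2/(8h)\ge L$ and $\ell_\pm/8\le L/4\le\gamma/(2h)$. Lemma 15(d) gives
$$\sum_\pm p(\Gamma=\pm)\,C_\pm\le D_\Gamma+2\zeta.\tag{13}$$

**Step 2: the lattice structure inside $J$.** On $\{\Gamma=0\}$, the exchange preserves the residue $\chi=g\bmod h$. Let $p_\chi$ and $q_\chi$ be the conditional laws of $p_0$ and $q_0$ given $\chi$. Put
$$D_1=\mathbb E_{\chi\sim p_0}\mathrm{KL}(p_\chi\|q_\chi).$$
Then $D_0-D_1\ge0$ is the relative entropy between the two laws of $\chi$.

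By (2), the exchange preserves $q_\chi$ and $q_0$. After indexing the lattice $\chi+h\mathbb Z$ by integers, it is the resampling in Lemma 14. The weights $\phi$ are Gaussian, $\bar p=\mu(u)$, and the $\sigma_i$ are the values of $\mu$ at points of $J$ spaced $h$ apart. So that lemma applies with $\beta_\pm=hm_\pm$.

Let $\varphi_a$ be the $\mathcal N(0,a)$ density. For $a\ge\gamma h/2$ and any real $m$, Poisson summation gives
$$\Big|h\sum_{k\in\mathbb Z}\varphi_a(m+kh)-1\Big|\le2\sum_{k\ge1}e^{-2\pi^2k^2a/h^2}\le\zeta,\tag{14}$$
because $2\pi^2a/h^2\ge2L$.

Every $g$ with $|g-u|\le\gamma-h/2$ has $v\in J$ for both labels. By comparison with an integral, the remaining lattice points have total weight
$$\sum h\varphi_h(g-u)\le\Pr\big(|\mathcal N(0,h)|>\gamma-\tfrac32h\big)\le2\zeta.$$
Together with (14), this shows that the normalizing constant of $q_\chi$ is at least $1-3\zeta\ge e^{-4\zeta}$. Averaging over $\chi$ gives the same bound for $q(\Gamma=0)$. Hence
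$$q_\chi(g,y)\le e^{4\zeta}\,h\varphi_h(g-u)\,\mu(u)^y(1-\mu(u))^{1-y},\qquad q_0\le e^{4\zeta}q.\tag{15}$$

**Step 3: entropy bounds inside $J$.** All laws in this step are conditional on $\Gamma=0$. We claim that
$$D(g',y')\le D_0+4\zeta,\qquad D(g')\le D_0-hm_-D_1+4\zeta,\qquad D(y')\le hm_+D_1+4\zeta.\tag{16}$$
The first bound is data processing with respect to $q_0$. The second uses the chain rule over $\chi$ and the first part of Lemma 14. The third uses convexity over $\chi$ and the second part of Lemma 14. In each case, (15) and Lemma 15(c) change the reference at a cost of $4\zeta$.

It remains to bound $D(z)$. Add the noise in two stages, and let $g''$ be $g'$ plus $\mathcal N(0,\gamma h)$ noise. When the input has law $q_\chi$, the density of $g''$ at a point $a$ is at most
$$e^{4\zeta}h\sum_{g}\varphi_h(g-u)\varphi_{\gamma h}(a-g)=e^{4\zeta}\varphi_{(1+\gamma)h}(a-u)\cdot h\sum_g\varphi_{\gamma h/(1+\gamma)}\Big(g-\frac{a+\gamma u}{1+\gamma}\Big).$$
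The sums run over $\chi+h\mathbb Z$. By (14), this density is at most $e^{5\zeta}\varphi_{(1+\gamma)h}(a-u)$, for every $\chi$.

Data processing, Lemma 15(c) and convexity over $\chi$ now show that $g''$ has relative entropy at most $D_1+5\zeta$ with respect to $\mathcal N(u,(1+\gamma)h)$. Add the remaining noise, and apply Lemma 15(e) and (11):
$$\rho^{-1}D(z)\le\rho^{-1}(1+\gamma)wh\,(D_1+5\zeta)\le hm_-D_1+\zeta.\tag{17}$$

**Step 4: averaging.** By (16) and (17), given $\Gamma=0$ the left-hand sides of (i) and (ii) are at most $D_0+5\zeta$. That of (iii) is at most $hm_+D_0+4\zeta$. Averaging over $\Gamma$ and applying (12) and (13) proves (i) and (ii). It also gives $D(y')\le hm_+D(g,y)+7\zeta$, which implies (iii) by (11). $\square$

### C.3 Proof of Proposition 6

Let $U$ and $\hat\theta$ be the matrix and estimator of Lemma 16, computed from the rounds set aside so far. If some arm has $\alpha\|x_{t,a}\|_{U^{-1}}>\epsilon/2$, set the round aside, play the first such arm, and declare $[-b,b]$. Otherwise let $m_{t,a}$ be $x_{t,a}^\top\hat\theta$ clipped to $[-b,b]$, and put
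$$I_{t,a}=[m_{t,a}-\epsilon/2,\ m_{t,a}+\epsilon/2]\cap[-b,b].$$

The design depends only on the contexts. Each set-aside round increases $\log\det U$ by at least $\epsilon^2/(8e\kappa\alpha^2)$, so there are at most $n_0$ of them. By Lemma 16 and a union bound, all intervals are valid except with probability $\delta/T$. The precision bounds follow because the intervals have length at most $\epsilon$ and $\log\dot\mu$ is 1-Lipschitz. $\square$

### C.4 Proof of Corollary 10

We describe the policy and analyze it under $\mathbb Q$. It runs the rule of Appendix C.3 with $\epsilon=1$. In every remaining round it sets $\bar m_t=\max_am_{t,a}$ and
$$A_1=\{a:m_{t,a}\ge\bar m_t-1\},\qquad I_t=[\bar m_t-\tfrac32,\ \bar m_t+\tfrac12]\cap[-b,b],\qquad w_t=w^-(I_t).$$
It declares $I_t$.

Suppose the intervals $I_{t,a}$ are valid. Then $A_1$ contains an optimal arm, and $I_t$ contains the logits of all arms in $A_1$. Since $I_t$ has length at most two,
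$$w_t\le\dot\mu(u_t^*),\qquad \mu(u_t^*)-\mu(u_{t,a})\le e^3w_t(u_t^*-u_{t,a})\quad\text{for }a\in A_1.\tag{18}$$

The arm is chosen by a weighted version of the scheme of Auer (2002). There are $\bar k=\lceil\log_2T\rceil$ buckets, each with its own matrix $U_k$ and estimator $\hat\theta_k$ as in Lemma 16. For $k=1,\dots,\bar k$:

- If some $a\in A_k$ has $\alpha w_t\|x_{t,a}\|_{U_k^{-1}}>2^{-k}$, play the first such arm, put the round in bucket $k$, and stop.
- Otherwise let $A_{k+1}$ contain the arms of $A_k$ whose score $w_tx_{t,a}^\top\hat\theta_k$ is within $2\cdot2^{-k}$ of the largest.

If no arm has been played, play any arm of $A_{\bar k+1}$.

Given the set-aside data, all $w_t$ and $A_1$ are fixed. The design of bucket $k$ depends on feedback only through earlier buckets. Conditionally on those, its design is fixed and its noises are independent (Auer, 2002, Lemma 14). We use at most $KT(\bar k+1)\le KT^2$ confidence bounds from Lemma 16, counting those of Appendix C.3. They all hold with $\mathbb Q$-probability at least $1-\delta$.

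On that event, induction on $k$ shows that an optimal arm survives and that $w_t(u_t^*-u_{t,a})\le8\cdot2^{-k}$ for $a\in A_k$. By (18), the rounds that enter no bucket cost at most $4e^3$ in total.

For a round in bucket $k$, put $\ell_t=\sqrt{w_t}\,\|x_{t,a_t}\|_{U_k^{-1}}$, evaluated before the update. Its regret is at most
$$\min\{1,\ 8e^3\alpha\sqrt{w_t}\,\ell_t\}\le8e^3\alpha\sqrt{w_t}\min\{1,\ell_t\}+\min\{1,\ell_t^2\}.$$
Lemma 16 gives $\sum_t\min\{1,\ell_t^2\}\le2\bar k\tilde d$. By Cauchy–Schwarz and (18),
$$R_T\le8e^3\alpha\sqrt{2\bar k\tilde d\,\nu_T}+2\bar k\tilde d+4e^3+n_0+n_P.$$
The same event excludes $\mathcal M$. By Theorem 5(c), the bound fails with $\mathbb P$-probability at most $\sqrt{2e\delta}\le3\sqrt\delta$. $\square$

### C.5 Proof of Proposition 7

Let $\mathrm{tv}(a)$ be the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(a,1)$. It is strictly increasing for $a\ge0$, and $\mathrm{tv}(a)\ge a/3$ on $[0,1]$.

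*Part (a).* Compare $u$ and $u+T^{-1/2}$, for $u$ in the interior of $I$. By local asymptotic normality of the Bernoulli family, the distance between the two reward samples tends to $\mathrm{tv}(\sqrt{\dot\mu(u)})$. For the Gaussian samples it tends to $\mathrm{tv}(\sqrt w)$. Removing $o(T)$ observations changes neither limit. A randomized map cannot increase total variation, so both claims follow by continuity of $\dot\mu$.

*Part (b).* Let $n=\lfloor\kappa/1000\rfloor$, so that $\beta=n/\kappa\in[1/2000,1/1000]$. Present each basis vector $e_i$ for $n$ rounds. Fix $i$, and compare the parameters $-be_i$ and $-(b-1)e_i$. Their reward sequences are at distance at most $n\dot\mu(b-1)\le e\beta$.

Suppose at least $n/2$ rounds with feature $e_i$ are simulated. Their precision is at least $1/(3\kappa)$, so the two target laws are at distance at least $\frac13\sqrt{\beta/6}$. Hence
$$\tfrac13\sqrt{\beta/6}-e\beta\le\tfrac1{1000}.$$
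The left-hand side is concave in $\beta$ and exceeds $0.0015$ at both endpoints, a contradiction. So more than $n/2$ rounds are skipped for each $i$, and $nd/2\ge\kappa d/4000$. $\square$

## D Auxiliary Lemmas

**Lemma 15 (Relative entropy).**

(a) *Chain rule and convexity.* For a product reference, $D(X,Y)=D(Y)+D(X\mid Y)$. Also $D(X\mid Y)\le D(X\mid Y,Y')$.

(b) *Data processing.* For every Markov kernel $P$, $\mathrm{KL}(pP\|qP)\le\mathrm{KL}(p\|q)$.

(c) *Change of reference.* If $q_1\le e^aq_2$, then $\mathrm{KL}(p\|q_2)\le\mathrm{KL}(p\|q_1)+a$.

(d) *Variational bound.* For bounded $f$, $\mathbb E_pf\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^f$.

(e) *Gaussian contraction.* For $0<a\le a'$,
$$\mathrm{KL}\big(p*\mathcal N(0,a'-a)\,\big\|\,\mathcal N(u,a')\big)\le\frac a{a'}\,\mathrm{KL}\big(p\,\|\,\mathcal N(u,a)\big).$$

Parts (a)–(d) are standard. After rescaling, part (e) is the exponential decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5).

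**Lemma 16 (Weighted ridge regression).** Fix vectors $x_i$ and weights $w_i>0$, and let $\tilde r_i\sim\mathcal N(x_i^\top\theta^*,1/w_i)$ be independent. Put
$$U=\lambda\mathbf I+\sum_iw_ix_ix_i^\top,\qquad \hat\theta=U^{-1}\sum_iw_i\tilde r_ix_i.$$
If $\lambda B^2\le1$, then for each fixed $x$,
$$\Pr\big(|x^\top(\hat\theta-\theta^*)|>\alpha\|x\|_{U^{-1}}\big)\le\frac{\delta}{KT^2}.$$
Moreover, if $U_{<i}$ is the matrix before observation $i$, then
$$\sum_i\min\{1,\,w_i\|x_i\|^2_{U_{<i}^{-1}}\}\le2\log\det(U/\lambda).$$

*Proof.* The error is Gaussian, with bias at most $\sqrt\lambda B\|x\|_{U^{-1}}$ in absolute value and variance at most $\|x\|_{U^{-1}}^2$. The first claim is then the Gaussian tail bound. The second is Lemma 11 of Abbasi-Yadkori et al. (2011), applied to the vectors $\sqrt{w_i}\,x_i$. $\square$
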